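# How many generalized Pareto exceedances is a multivariate block maximum worth?

Claude

*Autonomous unpublished manuscript*

A $d$-dimensional extreme value distribution can be estimated from componentwise block maxima or from generalized Pareto exceedances. We compare the Fisher information in the two kinds of data, in the limiting Poisson model and under differentiability in quadratic mean. A block maximum together with its pattern of simultaneous occurrences contains exactly as much information as the censored exceedances over an independent random threshold with the true distribution of the maximum. If the margins are known, then $1+1/2+\cdots+1/d$ exceedances per component and block are always enough to match the maximum. This number is sharp up to an additive error which tends to zero as $d\to\infty$. For $d=2$ and uncensored exceedances the exact number is one. If the margins are unknown, with shape parameters in $(-1/2,b]$, the number needed for a worst-case relative efficiency of at least $1-o(1)$ is asymptotic to $\log d$ when the shapes are equal, but to $\{8(1+2b)d/\mathrm e\}^{1/2}$ when they may all differ. We also determine the transition between these two rates.

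*Keywords:* block maxima; censored likelihood; Fisher information; multivariate generalized Pareto distribution; Müntz polynomial; peaks-over-threshold method

## 1. Introduction

There are two standard ways of fitting a multivariate extreme value (EV) distribution $G$. The *block maxima* method uses the componentwise maximum of each block of observations, typically a year. The *peaks-over-threshold* method uses every observation in which at least one component exceeds its threshold. Rootzén and Tajvidi (2006) showed that the appropriate model for the excesses over a threshold vector $\mathbf u$ is the multivariate generalized Pareto (GP) distribution

$$H_{\mathbf u}(\mathbf x)=\frac{1}{-\log G(\mathbf u)}\log\frac{G(\mathbf u+\mathbf x)}{G(\mathbf u+\mathbf x\wedge\mathbf 0)}. \tag{1}$$

They gave three statistical reasons for using it. It brings in more of the data, it shows which components were extreme at the same time, and it lets the components below their thresholds contribute to the inference.

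Whether these advantages are realized depends on the threshold, since a very high threshold leaves almost no data. We measure a threshold by its *rate* $k$, the expected number of exceedances per component and block. How large must $k$ be for the exceedances to be as informative as the maxima, whatever the parametric model?

In one dimension such comparisons have a long history. Cunnane (1973) found that, with exponential excesses, about 1.65 exceedances per year are needed to estimate high return levels as precisely as from annual maxima. Dombry and Ferreira (2019) compare maximum likelihood estimators of the shape parameter, and find that at rate one the maxima give the smaller variance. Bücher and Zhou (2021) review the subject, and Belzile and Davison (2026) study the information lost by lengthening the blocks.

Less is known in higher dimensions. Stephenson and Tawn (2005) added occurrence times to the likelihood for maxima. Ledford and Tawn (1996), Smith *et al.* (1997) and Wadsworth and Tawn (2014) developed likelihoods in which components below their thresholds are censored. Dombry *et al.* (2016) give conditions for efficiency of the maximum likelihood estimator based on maxima, and Bücher *et al.* (2019) compare the second-order conditions which govern the biases of the two methods. The work closest to ours is Huser *et al.* (2016), who compare the main likelihood estimators for the logistic model, by calculation and simulation. We know of no comparison of information which holds for general dependence structures, or which determines the effect of the dimension.

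The aim of this paper is to give such a comparison for all regular models, in the sense of Definition 2.1 below. There are three main results.

- The information in a maximum with its occurrence pattern equals the information in censored exceedances, averaged over a threshold with distribution $G$.
- With known margins, the smallest rate which is sufficient in every model is $\log d+0.5772\ldots+o(1)$. For uncensored exceedances in dimension two it is exactly 1.
- With unknown margins, and shape parameters in a fixed interval $(-1/2,b]$, there is a sharp asymptotic cutoff as $d\to\infty$. It depends on the number of *distinct* shape parameters and ranges from $\log d$ to a multiple of $\sqrt d$.

The large-$d$ answers are the same whether or not occurrence times are recorded, and whether or not the exceedances are censored. All results concern the limiting model, so they compare variances and say nothing about the bias caused by finite blocks or thresholds.

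The theorems are stated in Section 2. Section 3 contains an example, and Section 4 considers the total number of exceedances and the radial thresholds of Coles and Tawn (1991). The proofs are in Section 5.

Several of our tools have earlier sources. For $d=1$ the first result reduces to the hazard rate formula for Fisher information of Efron and Johnstone (1990). Its proof uses the distribution of extremal points found by Dombry and Éyi-Minko (2013). It is related to the variance formula for Poisson hulls of Last and Molchanov (2022), where, in contrast to the present situation, the extremal points are observed completely. Our bound for exponential sums uses the Blaschke product method of Newman (1976); see also Borwein and Erdélyi (1996).

## 2. Information in maxima and in exceedances

We first describe the data and the regularity assumption. Operations on vectors are componentwise. Let $G$ be a $d$-dimensional EV distribution with margins

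$$G_i(x)=\exp\left\{-\left(1+\gamma_i\frac{x-\mu_i}{\sigma_i}\right)_+^{-1/\gamma_i}\right\}.$$

The large observations in one block are represented by a Poisson process $N$ with intensity $\nu$, where $\nu\{\mathbf x\nleq\mathbf u\}=-\log G(\mathbf u)$ whenever $G(\mathbf u)>0$; see Resnick (1987). If a point has a coordinate at the lower endpoint of $G_i$, we record that coordinate as $-\infty$. Otherwise a single such point would reveal the endpoint exactly.

The componentwise maximum $\mathbf M$ of the points of $N$ has distribution $G$. Its *occurrence pattern* $\Pi$ is the partition of $\{1,\dots,d\}$ in which two components belong together if their maxima come from the same point.

The *exceedances* of $\mathbf u$ are the points $\mathbf x\nleq\mathbf u$ of $N$. Their number is Poisson, and given this number the excesses $\mathbf x-\mathbf u$ are an independent sample from (1). We regard the number as part of the data. The *censored exceedances* are the corresponding points $\mathbf x\vee\mathbf u$. The threshold of rate $k>0$ is the vector $\mathbf u(k)$ with $-\log G_i(u_i(k))=k$ for all $i$. On average it is exceeded $k\theta$ times per block, where $\theta=-\log G(\mathbf u(1))\in[1,d]$ is the extremal coefficient.

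A family of finite measures $\lambda_s$ is *differentiable in quadratic mean* (DQM), with score $h\in L^2(\lambda_0)$, if

$$\int\left(\sqrt{\mathrm d\lambda_s}-\sqrt{\mathrm d\lambda_0}-\tfrac12sh\sqrt{\mathrm d\lambda_0}\right)^2=o(s^2),\qquad s\to0.$$

Its information is $\int h^2\,\mathrm d\lambda_0$. We use three standard consequences; see Le Cam and Yang (1988) and van der Vaart (1998).

(a) For bounded measurable $f$, the derivative of $\int f\,\mathrm d\lambda_s$ at $s=0$ is $\int fh\,\mathrm d\lambda_0$.

(b) The image of the family under a measurable map is DQM. Its score is the conditional mean of $h$ given the map, so the information does not increase.

(c) The Poisson processes with intensities $\lambda_s$, each consisting of a Poisson number of independent points, form a DQM family. Its score is $\int h\,\mathrm d(N-\lambda_0)$ and its information is $\int h^2\,\mathrm d\lambda_0$.

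A *model* is a family $\{G_s\}$ of EV distributions, defined for real $s$ near 0, with $G_0=G$. The thresholds $\mathbf u(k)$ are always those of $G$.

**Definition 2.1.** *A model is regular if its marginal parameters are differentiable at $s=0$ and, for every $k>0$, the intensity of the censored exceedances of $\mathbf u(k)$ is DQM. It has known margins if the marginal parameters do not depend on $s$.*

No densities are assumed. For a regular model we consider four quantities.

- $I_{\rm cens}(\mathbf u)$ is the information in the censored exceedances of $\mathbf u$, and $I_{\rm cens}(k)=I_{\rm cens}(\mathbf u(k))$. By (b) it is defined whenever $0<G_i(u_i)<1$ for all $i$, and it increases as the threshold is lowered.
- $I_{\rm GP}(k)$ is the information in the uncensored exceedances of $\mathbf u(k)$. We set it equal to $\infty$ if their intensity is not DQM.
- $I_{\max}$ is the increasing limit, as $K\to\infty$, of the information in $\mathbf M\vee\mathbf u(K)$.
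- $I_{\rm occ}$ is the same limit when one also observes the restriction of $\Pi$ to the components with $M_i>u_i(K)$.

The limits only serve to avoid further assumptions. By (b) and martingale convergence, $I_{\max}$ and $I_{\rm occ}$ are the usual Fisher informations of $\mathbf M$ and $(\mathbf M,\Pi)$ whenever these have DQM distributions. Clearly $I_{\max}\le I_{\rm occ}$ and $I_{\rm cens}(k)\le I_{\rm GP}(k)$. For a vector parameter our results may be applied in each direction, and they then give relations between information matrices.

**Theorem 2.1.** *In every regular model,*

$$I_{\rm occ}=\int I_{\rm cens}(\mathbf u)\,G(\mathrm d\mathbf u). \tag{2}$$

Thus, as far as information is concerned, using maxima and their occurrence pattern is the same as using the censored likelihood with a threshold drawn at random from $G$, independently of the data.

We next compare with a fixed threshold. Write $L_d=1+1/2+\cdots+1/d$.

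**Theorem 2.2.** (i) *In every regular model with known margins,*

$$I_{\rm occ}\le\frac{L_d}{k}\,I_{\rm cens}(k),\qquad k>0.$$

(ii) *There is an absolute constant $C$ such that, for all large $d$, some regular model with known margins satisfies $0<I_{\rm GP}(k)<\infty$ and*

$$I_{\max}\ge\frac{L_d-Cd^{-1/4}\log d}{k}\,I_{\rm GP}(k),\qquad k>0.$$

(iii) *If $d=2$, then in every regular model with known margins,*

$$I_{\rm occ}\le\frac1k\left(1-\frac{(\theta-1)^2}{\theta}\right)I_{\rm GP}(k),\qquad k>0.$$

Let $k_d$ be the smallest rate for which $I_{\max}\le I_{\rm GP}(k)$ in all regular $d$-dimensional models with known margins. Parts (i) and (ii) give $k_d=L_d-o(1)$. Part (iii) and Example 3.1 give $k_2=1$. For comparison, Huser *et al.* (2016: Table 1) found numerically that the threshold estimators are the more efficient ones at rate one in the bivariate logistic model. For uncensored exceedances, (iii) shows that they are at least as informative as the maxima at this rate for every regular bivariate dependence model.

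Unknown margins change the answer. Fix $b>-1/2$ and put $\beta=1+2b$. Let $\mathcal C(d,m)$ be the class of regular $d$-dimensional models whose shape parameters at $s=0$ lie in $(-1/2,b]$ and take at most $m$ distinct values. All marginal parameters and the dependence may vary with $s$. The bound $-1/2$ is the usual limit for regularity of the EV family (Bücher and Segers 2017). Define

$$\kappa(d,m)=\max_{t\ge0}\ \mathrm e^{-t}\left(\log d+4\sqrt{\beta mt}\right). \tag{3}$$

**Theorem 2.3.** *For each $\varepsilon\in(0,1)$ there are constants $d_0$, $m_0$ and $c>0$, depending only on $b$ and $\varepsilon$, such that the following holds for $d\ge d_0$ and $1\le m\le d$.*

(i) *If $k\ge(1+\varepsilon)\kappa(d,m)$, then every model in $\mathcal C(d,m)$ satisfies*

$$I_{\rm occ}\le(1+\mathrm e^{-ck})\,I_{\rm cens}(k).$$

(ii) *If $k\le(1-\varepsilon)\kappa(d,m)$, then some model in $\mathcal C(d,m)$ satisfies $I_{\rm GP}(k)<(1-\varepsilon/2)I_{\max}$. If in addition $m\ge m_0$, then some location model $G_s(\mathbf x)=G(\mathbf x-s\mathbf a)$ in $\mathcal C(d,m)$ satisfies*

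$$I_{\rm GP}(k)<\mathrm e^{-c\sqrt m}\,I_{\max}.$$

It follows from (3) that

$$\kappa(d,m)\sim\begin{cases}\log d,& m/\log^2d\to0,\\[2pt] \sqrt{8\beta m/\mathrm e},& m/\log^2 d\to\infty.\end{cases}$$

In particular, equal shapes give the rate $\log d$, while $m=d$ gives $\sqrt{8\beta d/\mathrm e}$.

The second regime can be understood as follows. A small location shift of a component with shape $\gamma$ changes the logarithm of an exceedance rate $z$ by an amount proportional to $z^\gamma$. Suppose that the dependence nearly imposes one linear constraint on $m$ such logarithms. The information available at level $z$ is then proportional to $f(z)^2$, where $f$ is a linear combination of $m$ powers of $z$. Such a function can be small on $(0,k)$ and very large somewhat beyond $k$. The exceedances of $\mathbf u(k)$ do not reach these levels, but an unusually low block maximum does. The models which show this are constructed for the purpose, and we do not claim that commonly used families behave in the same way.

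## 3. An example

From now on we mostly use the coordinates $z_i=-\log G_i(x_i)$, in which extreme values are small. The image $\Lambda$ of $\nu$ satisfies

$$\Lambda(tA)=t\Lambda(A),\qquad \Lambda\{z_i<t\}=t,\qquad t>0.$$

The maximum $\mathbf M$ becomes the componentwise minimum $\mathbf Z$ of the points, and each $Z_i$ is standard exponential. A threshold $\mathbf u$ becomes a vector $\mathbf v\in(0,\infty)^d$. The exceedances are the points in

$$E_{\mathbf v}=\{\mathbf z: z_i<v_i\text{ for some }i\},$$

and censoring replaces $\mathbf z$ by $\mathbf z\wedge\mathbf v$. We write $I_{\rm cens}[\mathbf v]$ for $I_{\rm cens}(\mathbf u)$, and $E_k$ for $E_{k\mathbf 1}$.

**Example 3.1.** Let $d\ge2$ and $0<\alpha<1$, and consider the following model of Marshall and Olkin (1967), with known margins and parameter $\alpha$. Points $t\mathbf 1$, $t>0$, occur at rate $1-\alpha$. For each $i$, points with $z_i=t$ and all other coordinates infinite occur at rate $\alpha$. Then $\theta=1-\alpha+\alpha d$ and

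$$I_{\rm GP}(k)=k\left(\frac1{1-\alpha}+\frac d\alpha\right).$$

Under censoring at $\mathbf v$, the number of components visible at level $t$ is $n(t)=\#\{i:v_i>t\}$. If $n(t)\ge2$, the two kinds of points can be told apart, and information accumulates at rate $1/(1-\alpha)+n(t)/\alpha$. If $n(t)=1$, one sees a unit rate process, which carries no information.

The occurrence pattern can be read off from the ties in $\mathbf Z$. With $Z_{(1)}\ge Z_{(2)}$ the two largest coordinates, Theorem 2.1 therefore gives

$$I_{\max}=I_{\rm occ}=\frac{\mathrm EZ_{(2)}}{1-\alpha}+\frac{d-\mathrm E(Z_{(1)}-Z_{(2)})}{\alpha}.$$

The components of $\mathbf Z$ become equal as $\alpha\to0$ and independent as $\alpha\to1$. Hence

$$\frac{I_{\max}}{I_{\rm GP}(1)}\to1\quad(\alpha\to0),\qquad \frac{I_{\max}}{I_{\rm GP}(1)}\to L_d-1\quad(\alpha\to1). \tag{4}$$

Thus $\max(1,L_d-1)\le k_d\le L_d$ for every $d\ge2$.

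The example falls short of $L_d$ because the least extreme component of the maximum is uninformative on its own. The construction for Theorem 2.2(ii) makes this component informative as well.

## 4. The total number of exceedances

One may also measure a threshold by the expected total number of exceeding vectors. The shape of the exceedance region then matters. The GP distribution uses the region $E_k$, with $k\theta$ points per block on average. Coles and Tawn (1991) also use the radial region

$$R_k=\Big\{\mathbf z:\sum_i 1/z_i>1/k\Big\},$$

which on average contains $kd$ points.

**Proposition 4.1.** *Let $d\ge2$, and consider regular models with known margins and $I_{\rm GP}(1)<\infty$.*

(i) *If $k\theta\ge dL_d$, then $I_{\rm occ}\le I_{\rm cens}(k)$. For each positive $n<d(L_d-1)$ there is a model with $I_{\rm GP}(n/\theta)<I_{\max}$.*

(ii) *The uncensored points in $R_1$ have information at least $I_{\rm occ}$. For each $k<1$ there is a model in which the points in $R_k$ have information less than $I_{\max}$.*

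With known margins, a block maximum is thus worth, in the worst case, about $d\log d$ GP observations but exactly $d$ radial exceedances.

## 5. Proofs

We use the Mecke equation, which for a Poisson process with intensity $\lambda$ reads

$$\mathrm E\sum_{\mathbf z\in N}f(\mathbf z,N-\delta_{\mathbf z})=\int\mathrm Ef(\mathbf z,N)\,\lambda(\mathrm d\mathbf z),$$

and its version for tuples of distinct points. We also use the Harris inequality, by which increasing events of a Poisson process are positively correlated. For both, see Last and Penrose (2018).

Scores are only defined almost everywhere under the true intensity, so they may be regarded as functions of $\mathbf z$. We write $h_k$ for the score of the censored intensity at rate $k$. It is a function of $\mathbf z\wedge k$ on $E_k$.

**Proof of Theorem 2.1.** Fix $K$. In this proof $N$ denotes the process of exceedances censored at rate $K$, $\lambda$ its intensity and $h=h_K$. Let $\mathbf Z^K=\mathbf Z\wedge K$, and let $Y=(\mathbf Z^K,\Pi^K)$, where $\Pi^K$ is the restriction of $\Pi$ to $\{i:Z_i<K\}$. By (b) and (c), the score of $Y$ is $S_Y=\mathrm E(S\mid Y)$, where $S=\int h\,\mathrm d(N-\lambda)$.

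For $\mathbf v\le K\mathbf 1$ let $g(\cdot,\mathbf v)$ be the conditional mean of $h$ under $\lambda$ given $\mathbf z\wedge\mathbf v$ on $E_{\mathbf v}$, and zero elsewhere. Then $I_{\rm cens}[\mathbf v]=\int g(\cdot,\mathbf v)^2\,\mathrm d\lambda$. We show that

$$\mathrm ES_Y^2=\mathrm E\int g(\mathbf z,\mathbf Z^K)^2\,\lambda(\mathrm d\mathbf z). \tag{5}$$

Both sides are non-negative quadratic forms in $h\in L^2(\lambda)$, bounded by $\int h^2\,\mathrm d\lambda$. It is therefore enough to prove (5) for an arbitrary bounded $h$.

For non-empty $B\subset\{1,\dots,d\}$, disintegrate the restriction of $\lambda$ to $\{z_i<K,\ i\in B\}$ as $\lambda_B(\mathrm d\mathbf z_B)Q_B(\mathbf z_B,\mathrm d\mathbf z)$. Put

$$q_B(\mathbf v)=\int 1\{\mathbf z_{B^c}\ge\mathbf v_{B^c}\}\,Q_B(\mathbf v_B,\mathrm d\mathbf z),\qquad h_B(\mathbf v)=\frac1{q_B(\mathbf v)}\int h(\mathbf z)1\{\mathbf z_{B^c}\ge\mathbf v_{B^c}\}\,Q_B(\mathbf v_B,\mathrm d\mathbf z),$$

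with $h_B=0$ where $q_B=0$. On $E_{\mathbf v}$ we may take $g(\mathbf z,\mathbf v)=h_B(\mathbf z\wedge\mathbf v)$ with $B=\{i:z_i<v_i\}$, and this version is jointly measurable.

The margins of $\lambda$ have no atoms below $K$, so almost surely no two points tie in a coordinate below $K$. The event $\{\Pi^K=\pi,\mathbf Z^K=\mathbf v\}$ requires, for each $B\in\pi$, a point with $\mathbf z_B=\mathbf v_B$ and $\mathbf z_{B^c}\ge\mathbf v_{B^c}$, and no further points in $E_{\mathbf v}$. The Mecke equation for tuples gives the formula of Dombry and Éyi-Minko (2013),

$$P(\Pi^K=\pi,\ \mathbf Z^K\in\mathrm d\mathbf v)=\mathrm e^{-\lambda(E_{\mathbf v})}\prod_{B\in\pi}q_B(\mathbf v)\lambda_B(\mathrm d\mathbf v_B), \tag{6}$$

where $v_j=K$ for components not covered by $\pi$.

Let $P_s$ refer to the auxiliary intensities $(1+sh)\lambda$, which also have score $h$. Passing from $P$ to $P_s$ multiplies (6) by

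$$\exp\Big(-s\int_{E_{\mathbf v}}h\,\mathrm d\lambda\Big)\prod_{B\in\pi}(1+sh_B(\mathbf v)).$$

Differentiating, we obtain

$$S_Y=\sum_{B\in\Pi^K}h_B(\mathbf Z^K)-\int_{E_{\mathbf Z^K}}h\,\mathrm d\lambda=\sum_{\mathbf z\in N}g\big(\mathbf z,\mathbf Z^K(N-\delta_{\mathbf z})\big)-\int g(\mathbf z,\mathbf Z^K)\,\lambda(\mathrm d\mathbf z).$$

For the second equality, note that $\mathbf z\wedge\mathbf Z^K(N-\delta_{\mathbf z})=\mathbf Z^K(N)$, and that $\mathbf z$ supplies exactly those components in which it is smaller than $\mathbf Z^K(N-\delta_{\mathbf z})$.

The Mecke equation under $P_s$ now yields

$$\mathrm E_sS_Y=s\,\mathrm E_s\int g(\mathbf z,\mathbf Z^K)h(\mathbf z)\,\lambda(\mathrm d\mathbf z)=s\,\mathrm E_s\int g(\mathbf z,\mathbf Z^K)^2\,\lambda(\mathrm d\mathbf z).$$

Since $S_Y$ is bounded, (a) shows that the derivative of the left-hand side at zero is $\mathrm E(S_YS)=\mathrm ES_Y^2$. This proves (5). Thus $Y$ has information $\mathrm EI_{\rm cens}[\mathbf Z\wedge K]$, and (2) follows by monotone convergence as $K\to\infty$. □

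With $T=\max_iZ_i$, Theorem 2.1 and monotonicity give

$$I_{\rm occ}\le\mathrm EI_{\rm cens}(T). \tag{7}$$

The next lemma shows that max-stability strongly restricts how $I_{\rm cens}$ can depend on the rate.

**Lemma 5.1.** *Let $\mathcal M$ be the linear span of the functions $1,\log t,\log^2t,t^{\gamma_1},\dots,t^{\gamma_d}$. In a regular model there are finitely many $f_j\in\mathcal M$ such that*

$$I_{\rm cens}(t)=t\sum_jf_j(t)^2,\qquad t>0.$$

*If the margins are known, then $I_{\rm cens}(t)=tI_{\rm cens}(1)$.*

**Proof.** Write $-\log G_s(\mathbf x)=\ell_s(-\log G_{s,1}(x_1),\dots,-\log G_{s,d}(x_d))$. The stable tail dependence functions $\ell_s$ are convex, homogeneous of degree one and Lipschitz with a common constant.

Fix $\mathbf v\in(0,\infty)^d$ and let $\mathbf x$ satisfy $-\log G_i(x_i)=v_i$. The derivatives of $\log(-\log G_i(x_i))$ with respect to $\mu_i$, $\sigma_i$ and $\gamma_i$ are

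$$\frac{v_i^{\gamma_i}}{\sigma_i},\qquad\frac{1-v_i^{\gamma_i}}{\gamma_i\sigma_i},\qquad\frac{v_i^{\gamma_i}-1-\gamma_i\log v_i}{\gamma_i^2},$$

interpreted as limits if $\gamma_i=0$. Hence

$$-\log G_{s,i}(x_i)=v_i+sv_iw_i(v_i)+o(s)$$

for some $w_i\in\mathcal M$, with $w_i=0$ if the margins are known.

By (a), the derivative of $-\log G_s(\mathbf x)$ at zero is $D(\mathbf v)=\int_{E_{\mathbf v}}h_k\,\mathrm d\Lambda$, for any $k\ge\max_i v_i$. The function $D$ is continuous. By the Lipschitz property we also have $\ell_s\to\ell_0$ pointwise.

Suppose that $\ell_0$ is differentiable at $\mathbf v$. Then subgradients of $\ell_s$ at points tending to $\mathbf v$ converge to $\nabla\ell_0(\mathbf v)$ as $s\to0$ (Rockafellar 1970: Theorem 24.5). It follows that the derivative $\dot\ell(\mathbf v)$ of $\ell_s(\mathbf v)$ at $s=0$ exists, and that

$$D(\mathbf v)=\dot\ell(\mathbf v)+\sum_i\partial_i\ell_0(\mathbf v)v_iw_i(v_i).$$

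The same holds at $t\mathbf v$, so by homogeneity

$$t^{-1}D(t\mathbf v)=\dot\ell(\mathbf v)+\sum_i\partial_i\ell_0(\mathbf v)v_iw_i(tv_i).$$

As a function of $t$ this belongs to $\mathcal M$. The points of differentiability are dense and $\mathcal M$ is finite-dimensional, so $t\mapsto t^{-1}D(t\mathbf v)$ belongs to $\mathcal M$ for every $\mathbf v$.

Let $\mathcal H$ be the Hilbert space of $\Lambda$-square integrable functions of $\mathbf z\wedge1$ on $E_1$, and put $\Phi(t)=h_t(t\,\cdot)\in\mathcal H$. Then

$$I_{\rm cens}(t)=t\|\Phi(t)\|^2,\qquad\langle\Phi(t),1_{E_{\mathbf v}}\rangle=t^{-1}D(t\mathbf v),\quad\mathbf v\in(0,1]^d.$$

The sets $E_1\setminus E_{\mathbf v}$ form a $\pi$-system which generates $\sigma(\mathbf z\wedge1)$ on $E_1$, so the indicators $1_{E_{\mathbf v}}$ span a dense subspace of $\mathcal H$. Consequently $\langle\Phi(\cdot),\varphi\rangle\in\mathcal M$ for all $\varphi\in\mathcal H$.

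Choose points $t_j$ and a basis $e_j$ of $\mathcal M$ such that $f=\sum_jf(t_j)e_j$ for all $f\in\mathcal M$. Then $\Phi(t)=\sum_je_j(t)\Phi(t_j)$. The coordinates of $\Phi(t)$ in an orthonormal basis for the span of the $\Phi(t_j)$ are the required functions $f_j$. If the margins are known, $t^{-1}D(t\mathbf v)$ does not depend on $t$, and so $\Phi$ is constant. □

**Proof of Theorem 2.2.** (i) The Harris inequality gives $P(T\le t)\ge(1-\mathrm e^{-t})^d$, so $\mathrm ET\le L_d$. The result follows from (7) and Lemma 5.1.

(ii) Call $r=\lfloor\sqrt d\rfloor$ of the components *auxiliary* and the other $n=d-r$ *principal*, and put $p=d^{-1/4}$. The points are generated by two independent streams of arrivals on $t>0$.

- *Special* arrivals have rate $\alpha$ and give the point $t\mathbf 1$.
- *Ordinary* arrivals have rate $(1-\alpha)/p$. Each hits a principal component with probability $p$, giving it the value $t$, and hits an auxiliary component with probability $p/48$, giving it the value $t/48$. All hits are independent. Coordinates which are not hit are infinite, and an arrival with no hits gives no point.

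The intensity is homogeneous and $\Lambda\{z_i<t\}=t$ for every $i$ and $\alpha$, so the margins are known and may be chosen freely. The parameter is $\alpha$, with true value $d^{-1/2}=p^2$. The model is regular, the two kinds of points have mutually singular intensities, and an ordinary point in $E_k$ has $t<48k$. Hence

$$0<I_{\rm GP}(k)\le k\left(\frac1\alpha+\frac{48}{p(1-\alpha)}\right)=\frac k\alpha(1+O(p)). \tag{8}$$

Let $R$ be the number of ordinary arrivals needed to hit every principal component. It is the maximum of $n$ independent geometric variables. Representing these as exponential variables with rate $-\log(1-p)$, rounded upwards, gives

$$p\,\mathrm ER=L_d+O(p\log d),\qquad p^2\mathrm ER^2=O(\log^2d).$$

Let $\Gamma$ be the event that the $R$th ordinary arrival hits an auxiliary component which no earlier ordinary arrival has hit. Then

$$P(\Gamma^c\mid R)=\{1-(p/48)(1-p/48)^{R-1}\}^r.$$

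Outside an event of probability at most $d^{-2}$ we have $R-1\le3p^{-1}\log d$, and then $(1-p/48)^{R-1}\ge d^{-1/8}$. Therefore

$$P(\Gamma^c)\le d^{-2}+\exp(-rpd^{-1/8}/48)=O(d^{-2}).$$

Let $A$ be the event that the largest principal coordinate of $\mathbf Z$ equals $48Z_j$ for some auxiliary $j$. This event is determined by $\mathbf M$. If a special arrival precedes the $R$th ordinary one, the largest principal coordinate is the first special arrival time, and $A$ almost surely fails. Otherwise it is the $R$th ordinary arrival time, and $A$ occurs exactly when $\Gamma$ does.

Each arrival is special with probability $\rho(\alpha)=p\alpha/(1-\alpha+p\alpha)$, independently of the other arrivals and of the hits. Thus

$$\pi(\alpha):=P(A^c)=1-\mathrm E\{(1-\rho)^R1_\Gamma\}.$$

Since $\rho'\ge p$, we obtain at the true value

$$\pi\le\rho\,\mathrm ER+P(\Gamma^c)=\alpha\{L_d+O(p\log d)\},$$

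$$\pi'\ge p\,\mathrm E\{R(1-\rho)^{R-1}1_\Gamma\}\ge p\left(\mathrm ER-\rho\,\mathrm ER^2-\sqrt{\mathrm ER^2\,P(\Gamma^c)}\right)=L_d-O(p\log d).$$

The distribution of $\mathbf M$ is DQM by (b). Indeed, $\mathbf M$ is a function of the first special arrival time and of the ordinary arrivals up to the time when they have hit all $d$ components. These data consist of hits, whose distribution does not involve $\alpha$, and conditionally independent exponential waiting times, whose number has finite mean.

The information in $1_A$ is at least $\pi'^2/\pi$. Hence $I_{\max}\ge\{L_d-O(p\log d)\}/\alpha$, and comparison with (8) proves (ii).

(iii) We may assume that $I_{\rm GP}(k)<\infty$. As the margins are known, all the intensities $\Lambda_s$ are homogeneous in the same coordinates. They are therefore DQM on every $E_t$, with a score $h$ which is constant along rays, and $I_{\rm GP}(t)=tI$ with $I=I_{\rm GP}(1)$.

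On $\{z_2<\infty\}$ write $\mathbf z=(tw,t)$, with $w\in(0,\infty]$. Then $\Lambda(\mathrm d\mathbf z)=\mathrm dt\,P_2(\mathrm dw)$ for a probability measure $P_2$. We have $\int h^2\,\mathrm dP_2\le I$, and $\int h\,\mathrm dP_2=0$ because the second margin is fixed. By the Cauchy–Schwarz inequality, for every measurable set $A$,

$$\Big(\int_Ah\,\mathrm dP_2\Big)^2\le P_2(A)(1-P_2(A))\,I. \tag{9}$$

Put $\pi_2=P_2(w\ge1)=\Lambda\{z_2<1,\ z_2\le z_1\}$, and define $\pi_1$ symmetrically. Then $\pi_1+\pi_2\ge\Lambda(E_1)=\theta$.

Suppose $v_1\le v_2$. Split $E_{\mathbf v}$ into $E_{v_1}$ and $\{z_1\ge v_1,\ v_1\le z_2<v_2\}$. Both sets are determined by $\mathbf z\wedge\mathbf v$. The first contributes at most $v_1I$ to $I_{\rm cens}[\mathbf v]$. On the second, one observes $z_2=t$ and the event $A_t=\{w\ge v_1/t\}$, and $P_2(A_t)\ge\pi_2$. By (9), its contribution is

$$\int_{v_1}^{v_2}\frac{(\int_{A_t}h\,\mathrm dP_2)^2}{P_2(A_t)}\,\mathrm dt\le(v_2-v_1)(1-\pi_2)I,$$

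where the integrand is zero if $P_2(A_t)=0$. The case $v_2\le v_1$ is symmetric.

Finally, $\mathrm E(Z_1\wedge Z_2)=1/\theta$ and $\mathrm E(Z_2-Z_1)_+=\mathrm E(Z_1-Z_2)_+=1-1/\theta$. Theorem 2.1 gives

$$I_{\rm occ}\le\left\{\frac1\theta+(2-\theta)\Big(1-\frac1\theta\Big)\right\}I=\left(1-\frac{(\theta-1)^2}\theta\right)I.\qquad\square$$

The proof of Theorem 2.3 needs two more lemmas, one for each part.

**Lemma 5.2.** *Let $\lambda_1,\dots,\lambda_n\in(0,\lambda_*]$, with repetitions allowed, and let $A\ge2\sum_j\lambda_j$. Let $P$ be a real linear combination of the functions $y^l\mathrm e^{-\lambda_jy}$, with $l$ less than the multiplicity of $\lambda_j$. Then, for $t\ge0$ and $R>\lambda_*$,*

$$P(-t)^2\le2R\exp\left(2Rt+\frac{2A}{R-\lambda_*}\right)\int_0^\infty P(y)^2\,\mathrm dy.$$

**Proof.** Write $\|P\|$ for the norm in $L^2(0,\infty)$. The Laplace transform $\hat P$ is a proper rational function with denominator $\prod_j(\zeta+\lambda_j)$. For $\operatorname{Re}\zeta>0$, the Cauchy–Schwarz inequality gives $|\hat P(\zeta)|\le\|P\|\,|2\operatorname{Re}\zeta|^{-1/2}$.

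Let $B(\zeta)=\prod_j(\zeta+\lambda_j)/(\zeta-\lambda_j)$, which has modulus one on the imaginary axis. The function $\zeta\mapsto(\hat PB)(-\zeta)$ is proper rational with poles in the left half-plane. By Plancherel's theorem it is the Laplace transform of a function with norm $\|P\|$. The same bound therefore holds for $\hat PB$ when $\operatorname{Re}\zeta<0$.

On the circle $|\zeta|=R$ we have $1/|B(\zeta)|\le\prod_j(R+\lambda_j)/(R-\lambda_j)\le\mathrm e^{A/(R-\lambda_*)}$. Hence, on this circle,

$$|\hat P(\zeta)|\le\mathrm e^{A/(R-\lambda_*)}\|P\|\,|2\operatorname{Re}\zeta|^{-1/2}.$$

Insert this in the residue formula $P(-t)=(2\pi\mathrm i)^{-1}\oint_{|\zeta|=R}\hat P(\zeta)\mathrm e^{-\zeta t}\,\mathrm d\zeta$. The result follows since the mean of $|\cos\phi|^{-1/2}$ over a period is at most 2. □

**Proof of Theorem 2.3(i).** Below, $C$ denotes constants which depend only on $b$. With $f_j$ from Lemma 5.1, put

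$$P_j(y)=\mathrm e^{-y/m}(k\mathrm e^{-y})^{1/2}f_j(k\mathrm e^{-y}).$$

Then $\sum_jP_j(y)^2=\mathrm e^{-2y/m}I_{\rm cens}(k\mathrm e^{-y})$. By monotonicity, $\sum_j\int_0^\infty P_j^2\le mI_{\rm cens}(k)/2$.

The exponents of the $P_j$ are $1/2+1/m$, taken three times, and $\gamma+1/2+1/m$ for each distinct non-zero shape $\gamma$. Lemma 5.2 thus applies with $A=\beta m+11$ and $\lambda_*=\max(b,0)+3/2$. Choose $R=\lambda_*+\{A/(t+1/A)\}^{1/2}$. Then $R\le\lambda_*+A$ and

$$2Rt+\frac{2A}{R-\lambda_*}\le2\lambda_*t+4\sqrt{At+1}\le C(1+t)+4\sqrt{\beta mt}.$$

Summing over $j$, we obtain

$$I_{\rm cens}(k\mathrm e^t)\le Cm^2\exp\big(Ct+4\sqrt{\beta mt}\big)I_{\rm cens}(k),\qquad t\ge0. \tag{10}$$

Since $T$ equals one of the $Z_i$, its density is at most $d\mathrm e^{-z}$. For $z=k\mathrm e^t$, definition (3) and the assumption on $k$ give

$$\log d+4\sqrt{\beta mt}\le\kappa(d,m)\mathrm e^t\le z/(1+\varepsilon).$$

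It follows from (7) and (10) that

$$I_{\rm occ}\le I_{\rm cens}(k)\left\{1+Cm^2\int_k^\infty(z/k)^C\mathrm e^{-\varepsilon z/(1+\varepsilon)}\,\mathrm dz\right\}.$$

By (3) we also have $m\le Ck^2$ and $k\ge\log d$. The second term in braces is therefore at most $\mathrm e^{-\varepsilon k/3}$ when $d$ is large. □

**Lemma 5.3.** *Let $3\le m\le d$, $J=\lfloor d/m\rfloor$ and $k>0$. Let $f(z)=\sum_{i=1}^mf_iz^{\gamma_i}$, with all $\gamma_i>-1/2$, be not identically zero. If*

$$\varrho>\frac{\int_0^kf(z)^2\,\mathrm dz}{\int_0^\infty f(z)^2\{1-(1-\mathrm e^{-z})^J\}\,\mathrm dz}, \tag{11}$$

*then there is a regular $d$-dimensional location model, with shape parameters among $\gamma_1,\dots,\gamma_m$, for which $I_{\rm GP}(k)<\varrho I_{\max}$.*

**Proof.** *Step 1: the model.* Let $\mathbf c=(1,\dots,1,1-m)\in\mathbb R^m$. Its coordinates sum to zero, but no proper non-empty subset of them does.

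Fix $\eta\in(0,1)$. Let $Q\in[-1,1]$ and $\mathbf W\in\{\mathbf 1,\mathbf c\}^\perp$ be independent, with $|\mathbf W|\le\eta$. Assume that they have densities, on $\mathbb R$ and on this subspace, with smooth square roots. Let $\psi$ be the density of $Q$ and put $i_\psi=\int\psi'^2/\psi\in(0,\infty)$. For $0\le\delta\le\eta$, let $\lambda_\delta$ be the intensity of the points

$$\mathbf y=r\mathbf 1+\mathbf W+\delta Q\mathbf c/|\mathbf c|^2,$$

where $r$ has intensity $\mathrm e^{-r}\mathrm dr$ on $\mathbb R$ and the marks $(\mathbf W,Q)$ are independent. Then $\mathbf c\cdot\mathbf y=\delta Q$, and every coordinate of $\mathbf y$ is within $2\eta$ of $r$.

Divide $Jm$ of the $d$ components into $J$ groups of size $m$. Superpose the following independent Poisson processes, with unspecified coordinates equal to $-\infty$:

- for each group, a *background* process with intensity $\lambda_\eta$ in that group;
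- one *common* process with intensity $\eta\lambda_\delta$, each point of which is copied into all $J$ groups;
- for each remaining component, a univariate process with intensity $\mathrm e^{-y}\mathrm dy$.

Transform the finite values of the $i$th component of every group by $x=(\mathrm e^{\gamma_iy}-1)/\gamma_i$, and use $\gamma_1$ for the remaining components. A translation by $t\mathbf 1$ in the $y$-coordinates multiplies the total intensity by a constant. The maximum therefore has an EV distribution $G$ with the stated shapes.

The location model shifts the $i$th component of every group by $sf_i/c_i$ and leaves the remaining components fixed. In the $y$-coordinates of a group, the shift has velocity $\boldsymbol\xi(\mathbf y)$ with $\xi_i=(f_i/c_i)\mathrm e^{-\gamma_iy_i}$. Put $F(\mathbf y)=\mathbf c\cdot\boldsymbol\xi(\mathbf y)$, so that $F(r\mathbf 1)=f(\mathrm e^{-r})$.

*Step 2: the exceedances.* Let $\delta>0$. Consider the square root of the density of $\lambda_\delta$ in the $x$-coordinates, extended by zero, on a region $\{\mathbf x\nleq\mathbf u\}$ with $\mathbf u$ above the lower endpoints. There $r$ is bounded below on the support. The function is smooth, except possibly at the single point formed by the upper endpoints when all $\gamma_i<0$. Its gradient is square integrable on the region, because $\int_0^\infty\mathrm e^{-(1+2\gamma_i)r}\,\mathrm dr<\infty$.

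The function is thus absolutely continuous along almost every line in the direction of the shift. As $\mathbf u$ is arbitrary, its translates are differentiable in $L^2$ on each such region. The score is

$$-\operatorname{div}\boldsymbol\xi-\boldsymbol\xi\cdot\nabla\log\frac{\mathrm d\lambda_\delta}{\mathrm d\mathbf y}=-\frac1\delta\frac{\psi'(Q)}{\psi(Q)}F(\mathbf y)+\tilde h_\delta,$$

where the $L^2(\lambda_\delta)$-norm of $\tilde h_\delta$ on any set $\{r>r_0\}$ is bounded uniformly in $\delta$.

By (b), the model is regular, and $I_{\rm GP}(k)$ is at most the sum of the informations in the separate processes. The background contribution stays bounded as $\delta\to0$. Within a group, the marginal intensity of $\{y_i>t\}$ is at least $\mathrm e^{-t-2\eta}$, so an exceedance of $\mathbf u(k)$ has $r>-\log k-4\eta$. Consequently

$$\limsup_{\delta\to0}\delta^2I_{\rm GP}(k)\le\eta\,i_\psi\int_{-\log k-4\eta}^\infty\mathrm EF(r\mathbf 1+\mathbf W)^2\,\mathrm e^{-r}\,\mathrm dr. \tag{12}$$

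*Step 3: the maximum.* Use the same variables $(r,\mathbf W,Q)$ for all $\delta\in[0,\eta]$. Let $\mathbf M^\delta=(\mathbf M^{\delta,1},\dots,\mathbf M^{\delta,J})$ be the maximum of the $J$ groups in the $y$-coordinates. Then $\mathbf M^\delta\to\mathbf M^0$ as $\delta\to0$.

Let $\mathcal J$ be the set of groups $j$ for which all coordinates of $\mathbf M^{0,j}$ come from a single common point. Such a point dominates all other common points, so it is the same for all $j\in\mathcal J$. Denote it by $\mathbf y_*$ and its $Q$-mark by $Q_*$. The $Q$-marks of common points play no part when $\delta=0$. Given $\mathcal J\neq\emptyset$, the variable $Q_*$ therefore has density $\psi$ and is independent of $(\mathbf M^0,\mathcal J)$. Since there are almost surely no ties between points,

$$\mathbf c\cdot\mathbf M^{\delta,j}=\delta Q_*\quad\text{for }j\in\mathcal J\text{ and all small }\delta.$$

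For $j\notin\mathcal J$ we have $\mathbf c\cdot\mathbf M^{0,j}\ne0$ almost surely. If one background point supplies the whole group, this holds because its $Q$-mark has a density. If several points share the group, then the variable $r$ of each enters $\mathbf c\cdot\mathbf M^{0,j}$ with a non-zero coefficient, and the claim follows from the Mecke equation. In particular, $\mathcal J$ and $\mathbf y_*$ are almost surely functions of $\mathbf M^0$.

For $\chi_j\in C_c^\infty(\mathbb R^{Jm})$ and $\omega\in C_c^\infty(\mathbb R)$, put

$$\varphi_\delta(\mathbf y^1,\dots,\mathbf y^J)=\sum_{j=1}^J\chi_j(\mathbf y^1,\dots,\mathbf y^J)\,\omega(\mathbf c\cdot\mathbf y^j/\delta).$$

In the $x$-coordinates this is smooth with compact support, and it is a function of $\mathbf M\vee\mathbf u(K)$ for large $K$. Let $\boldsymbol\xi$ act in every group. Then (a) and the Cauchy–Schwarz inequality give

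$$\{\mathrm E(\boldsymbol\xi\cdot\nabla\varphi_\delta)(\mathbf M^\delta)\}^2\le I_{\max}\,\mathrm E\varphi_\delta(\mathbf M^\delta)^2.$$

With $X=\sum_{j\in\mathcal J}\chi_j(\mathbf M^0)$, bounded convergence shows that, as $\delta\to0$,

$$\mathrm E\varphi_\delta(\mathbf M^\delta)^2\to\mathrm E\omega(Q)^2\,\mathrm EX^2,\qquad\delta\,\mathrm E(\boldsymbol\xi\cdot\nabla\varphi_\delta)(\mathbf M^\delta)\to\mathrm E\omega'(Q)\,\mathrm E\{XF(\mathbf y_*);\mathcal J\ne\emptyset\}.$$

Now let $\omega$ approximate $-\psi'/\psi$ in $L^2(\psi)$, noting that $\mathrm E\omega'(Q)=-\int\omega\psi'$. Let $\chi_j(\mathbf M^0)$ approximate in $L^2$ the variable which equals $F(\mathbf y_*)/|\mathcal J|$ if $j\in\mathcal J$ and zero otherwise. This variable is square integrable since all $\gamma_i>-1/2$. We obtain

$$\liminf_{\delta\to0}\delta^2I_{\max}\ge i_\psi\,\mathrm E\{F(\mathbf y_*)^2;\ \mathcal J\ne\emptyset\}.$$

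A common point at level $r$ supplies a whole group if no other common point, and no background point of that group, has a level above $r-3\eta$. With $\zeta=\mathrm e^{3\eta-r}$, the Mecke equation thus gives

$$\liminf_{\delta\to0}\delta^2I_{\max}\ge\eta\,i_\psi\int_{-\infty}^\infty\mathrm EF(r\mathbf 1+\mathbf W)^2\,\mathrm e^{-\eta\zeta}\{1-(1-\mathrm e^{-\zeta})^J\}\,\mathrm e^{-r}\,\mathrm dr. \tag{13}$$

As $\eta\to0$, dominated convergence and the substitution $z=\mathrm e^{-r}$ show that the ratio of the right-hand sides of (12) and (13) tends to the ratio in (11). It remains to choose first $\eta$ and then $\delta$ small enough. □

**Proof of Theorem 2.3(ii).** By monotonicity we may take $k=(1-\varepsilon)\kappa(d,m)$. Suppose first that $m$ is large.

As distinct $\gamma_1,\dots,\gamma_m$ increase to $b$, the divided differences of $\gamma\mapsto z^\gamma$ converge to $z^b(\log z)^j/j!$, for $0\le j<m$. The convergence is dominated in both integrals of (11). For the class $\mathcal C(d,m)$, the conclusion of Lemma 5.3 therefore also holds with

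$$f(z)=(z/k)^b\,\mathcal L_{m-1}(\beta\log(k/z)),\qquad\mathcal L_n(x)=\sum_{j=0}^n\binom nj\frac{(-x)^j}{j!}.$$

The Laguerre polynomials $\mathcal L_n$ have unit norm with respect to $\mathrm e^{-x}\mathrm dx$ on $(0,\infty)$, so the numerator in (11) is $k/\beta$.

For $z=k\mathrm e^t$ with $t>0$, all terms of the polynomial are positive. Keeping only the term $j=\lfloor\sqrt{\beta mt}\rfloor$ and using Stirling's formula, we get

$$f(k\mathrm e^t)^2\ge\exp\{(4-o(1))\sqrt{\beta mt}\},\qquad m\to\infty, \tag{14}$$

uniformly for $t\in[\varepsilon/4,1]$.

Let $t_0$ attain the maximum in (3). Then $t_0\le1/2$, since both terms there are decreasing for $t\ge1/2$. Consider $t\in[t_0+\varepsilon/4,t_0+\varepsilon/2]$. As $(1-\varepsilon)\mathrm e^{\varepsilon/2}\le1-\varepsilon/2$, we have

$$z=k\mathrm e^t\le(1-\varepsilon/2)\big(\log d+4\sqrt{\beta mt_0}\big)\le\log d+(4-2\varepsilon)\sqrt{\beta mt}.$$

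Using $J\ge d/(2m)$, it follows that

$$1-(1-\mathrm e^{-z})^J\ge\tfrac12\min(1,J\mathrm e^{-z})\ge\frac1{4m}\exp\{-(4-2\varepsilon)\sqrt{\beta mt}\}. \tag{15}$$

By (14) and (15), for large $m$ the integrand in the denominator of (11) is at least $\exp(\varepsilon\sqrt{\beta m\varepsilon/4})$ on an interval of length at least $k\varepsilon/4$. The ratio in (11) is thus at most

$$\frac4{\beta\varepsilon}\exp\big(-\varepsilon\sqrt{\beta m\varepsilon/4}\big).$$

There are $c>0$ and $m_0$, depending only on $b$ and $\varepsilon$, such that for $m\ge m_0$ this is less than $\mathrm e^{-c\sqrt m}$, and $\mathrm e^{-c\sqrt m}\le1-\varepsilon/2$. This proves both assertions for $m\ge m_0$.

For $m<m_0$ we have $\kappa(d,m)=\log d+O(1)$. The model of Theorem 2.2(ii), with all shapes equal to $b$, belongs to $\mathcal C(d,m)$ and satisfies $I_{\rm GP}(k)\le(1-\varepsilon+o(1))I_{\max}$ as $d\to\infty$. Since $0<I_{\rm GP}(k)<\infty$, the first assertion follows. □

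**Proof of Proposition 4.1.** (i) The first statement follows from Theorem 2.2(i) and $\theta\le d$. The second follows from (4) on letting $\alpha\to1$, since then $\theta\to d$.

(ii) As in the proof of Theorem 2.2(iii), the uncensored score $h$ is constant along rays. By polar decomposition there is a finite measure $\Sigma$ on the unit simplex such that

$$\int_{\{\phi(1/\mathbf z)>1\}}h^2\,\mathrm d\Lambda=\int\phi\,\mathrm d\Sigma$$

for every non-negative measurable $\phi$ which is homogeneous of degree one. Hence

$$I_{\rm cens}[\mathbf v]\le\int_{E_{\mathbf v}}h^2\,\mathrm d\Lambda=\int\max_iv_iw_i\,\Sigma(\mathrm d\mathbf w)\le\int\sum_iv_iw_i\,\Sigma(\mathrm d\mathbf w).$$

Since $\mathrm EZ_i=1$, Theorem 2.1 gives $I_{\rm occ}\le\int\sum_iw_i\,\mathrm d\Sigma=\int_{R_1}h^2\,\mathrm d\Lambda$.

In Example 3.1 the points in $R_k$ have information $kd/(1-\alpha)+kd/\alpha$. This is asymptotic to $kI_{\max}$ as $\alpha\to0$, which proves the last statement. □
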